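# When Do Optimized Path-Complete Bounds Converge to the Value Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case quadratic cost of a stable autonomous switched linear system can be bounded by solving LMIs on a path-complete graph. On dual De Bruijn graphs, these LMIs are known to have solutions whose error vanishes as the order grows. The bound used in practice, however, is the one that minimizes a sum of traces, log-determinants or squared Frobenius norms. We ask whether this bound converges. For $M\ge2$ modes and joint spectral radius $\rho$, we prove exponential convergence whenever $\rho<M^{-1/6}$. The threshold is exact: for each $\rho\in[M^{-1/6},1)$ we give a planar system on which convergence fails, and above the threshold its bound tends to infinity exponentially fast. Such failures are exceptional. The bound stays bounded for irreducible stable systems, and it converges exponentially for all stable systems outside a proper algebraic set. On primal De Bruijn graphs with $M\rho^2<1$, by contrast, the trace and log-det bounds fail to converge to the value function wherever the latter is not differentiable.

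## 1 Introduction

Consider a stable switched linear system
$$x_{k+1}=A_{\sigma(k)}x_k,\qquad \sigma(k)\in\{1,\dots,M\},$$
with stage cost $x^\top Qx$. Its *value function* $J(x)$ is the largest total cost that a switching signal can produce from $x$. Ninite, Banse, Berger and Jungers [1] bound $J$ by attaching a matrix $P_\alpha$ to each node of a graph and an LMI to each edge. For the dual De Bruijn graph of order $l$, their bound is $V^l(x)=\max_\alpha x^\top P_\alpha x$. They prove that *some* sequence of feasible solutions satisfies $V^l\to J$ [1, Theorem 2].

To obtain a bound on the whole state space, they minimize $\sum_\alpha\ell(P_\alpha)$, where $\ell$ is a penalty such as the trace. They caution that the minimizer may be conservative [1, Remark 3], although their experiments suggest fast convergence. This raises a basic question: *does the computed bound converge to $J$, or can refining the graph make it worse?*

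Both outcomes occur. For instance, take
$$A_1=0.95\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad A_2=0.95\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad Q=I.$$
These matrices commute, and $J$ is the maximum of two quadratic forms. Yet at $x=(0,1)$ the trace-minimizing bound grows at least like $1.21^l$. The objective is a sum over the nodes, whereas the bound is a maximum. The optimizer accepts a huge error at one node in exchange for a tiny gain at exponentially many others.

**Outline.** Section 2 states the problem, and Section 3 derives two estimates from the optimality conditions. In Section 4, we prove a general error bound, which gives convergence for $\rho<M^{-1/6}$, and we show that this threshold cannot be improved. For the trace penalty and $M\rho^2>1$, the worst-case exponential rate of the error is exactly $\sqrt M\rho^3$. In Section 5, we prove exponential convergence for generic stable systems, however close $\rho$ is to $1$. Section 6 treats primal De Bruijn graphs when $M\rho^2<1$.

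**Related work.** The closest works are [1] and its sequel [2], which extends controller synthesis to general path-complete graphs and keeps the trace objective. To our knowledge, the limit of the minimizers has not been studied. In stability analysis, De Bruijn hierarchies are asymptotically exact [3, 4]. There the quantity being optimized is the one being estimated, so our question does not arise.

In approximate linear programming, the objective is known to control only a weighted average of the error [5], and our multipliers are matrix versions of the occupation measures of that theory. Two incomparable symmetric matrices have no least upper bound [6], and their minimal upper bounds form an unbounded set [7]. Our counterexample exploits this unboundedness. The scheme of [8] selects such upper bounds one at a time, whereas we study a program that couples all the nodes. Finally, Section 5 uses the purification of quantum trajectories [9, 10].

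**Notations.** We write $\langle M\rangle=\{1,\dots,M\}$. For a word $u$ over $\langle M\rangle$, $|u|$ is its length and $u_{p:q}=u_p\cdots u_q$, which is empty if $q<p$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes positive constants that may change from line to line. They never depend on $l$, on a word or node, or on the choice of minimizer. All estimates are for $l$ large enough.

## 2 Problem statement

### 2.1 Switched systems and value function

Let $n,M\ge2$, let $A_1,\dots,A_M\in\mathbb R^{n\times n}$, and let $Q\succ0$. For a word $u$ of length $k$, put $A_u=A_{u_k}\cdots A_{u_1}$, with $A_\emptyset=I$. The cost of a finite or infinite word is given by
$$T_u=\sum_{0\le t<|u|}A_{u_{1:t}}^\top QA_{u_{1:t}},\qquad\text{so that}\qquad T_{uv}=T_u+A_u^\top T_vA_u .$$
The value function is $J(x)=\sup_\sigma x^\top T_\sigma x$, where $\sigma$ ranges over infinite words. We set $\Lambda_k=\sum_{|u|=k}\|A_u\|^2$ and
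$$\rho=\lim_{k\to\infty}\max_{|u|=k}\|A_u\|^{1/k},\qquad \nu=\lim_{k\to\infty}\Lambda_k^{1/k},\qquad \tau=\rho^2\sqrt{\max\{1,\nu\}}. \tag{1}$$
Here $\rho$ is the joint spectral radius. The number $\nu$ is the spectral radius of the map $P\mapsto\sum_iA_i^\top PA_i$, and $\nu\le M\rho^2$.

Throughout, the system is *stable*, meaning that $\rho<1$. For each $r>\rho$ we have $\|A_u\|\le Cr^{|u|}$, so the matrices $T_u$ are uniformly bounded.

### 2.2 De Bruijn programs

The nodes of order $l$ are the words $\alpha\in\langle M\rangle^l$. For each $j\in\langle M\rangle$ there is an edge $\alpha\to\beta$ with $\beta=\alpha_{2:l}j$. Its label is $i=\alpha_1$ in the *dual* De Bruijn graph and $i=j$ in the *primal* one. (Our primal nodes are those of [1] written backwards.) The symbols $\alpha,\beta,i,j$ keep this meaning whenever we discuss an edge. The program of [1] is
$$\min\ \sum_\alpha\ell(P_\alpha)\quad\text{s.t.}\quad P_\alpha\succeq0,\qquad P_\alpha\succeq Q+A_i^\top P_\beta A_i\quad\text{for all edges }\alpha\to\beta. \tag{2}$$

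**Definition 1 (Admissible penalty).** A $C^1$ function $\ell$ on the positive definite matrices is *admissible* if
$$(C\|P\|)^{-1}I\preceq\nabla\ell(P)\preceq C\|P\|\,I\qquad\text{for all }P\succeq Q.$$

The trace, $\log\det$ and the squared Frobenius norm are admissible, and we always assume that $\ell$ is admissible. Let $P\succeq Q$ range over a bounded set and let $Z\succeq0$. Integrating the gradient along a segment gives
$$C^{-1}\log(1+\|Z\|)\le\ell(P+Z)-\ell(P)\le C(\|Z\|+\|Z\|^2). \tag{3}$$

Unless stated otherwise, the graph is the dual one and $\{P_\alpha\}$ is any global minimizer of (2). Its existence is shown in Section 3. Put
$$E_\alpha=P_\alpha-T_\alpha,\qquad D_\alpha=A_\alpha^\top QA_\alpha,\qquad \eta_l=\max_\alpha\|E_\alpha\|.$$
Since $Q+A_i^\top T_\beta A_i=T_\alpha+D_\alpha$, the edge constraint reads $E_\alpha\succeq D_\alpha+A_i^\top E_\beta A_i$.

Iterating the constraints along the infinite path from $\alpha$ with labels $\alpha\sigma$ gives
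$$P_\alpha\succeq T_{\alpha\sigma},\quad\text{that is,}\quad E_\alpha\succeq A_\alpha^\top T_\sigma A_\alpha. \tag{4}$$
Next, let $w$ be a node, $0\le m\le l$ and $|u|=l-m$. A path with labels $u$ leads from $uw_{1:m}$ to $w$, so $P_{uw_{1:m}}\succeq T_u+A_u^\top P_wA_u$. Hence
$$E_{uw_{1:m}}\succeq A_u^\top(P_w-T_{w_{1:m}})A_u\succeq A_u^\top E_wA_u. \tag{5}$$
By (4) and $x^\top T_\alpha x\le J(x)$, the bound $V^l(x)=\max_\alpha x^\top P_\alpha x$ satisfies
$$0\le V^l(x)-J(x)\le\eta_l\|x\|^2. \tag{6}$$

**Remark 1.** The number $\eta_l$ also controls the a posteriori accuracy factor $\mu$ of [1, Section 5.3]. In each S-procedure inequality that bounds $P_\alpha$, put weight one on an edge leaving $\alpha$ and zero elsewhere. The inequality becomes $P_\alpha\preceq\mu Q+A_i^\top P_\beta A_i$, which holds for $\mu=1+\|Q^{-1}\|\eta_l$. Our convergence results therefore also give $\mu\to1$. ◁

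## 3 Optimality conditions and estimates on the multipliers

We first recall the standard Lyapunov functions on De Bruijn graphs; see [3, 4].

**Lemma 1.** *Let $\rho<r<1$. There are matrices $L_\alpha,S_\alpha$ between $I$ and $CI$ such that, on every edge,*
$$A_{\alpha_1}^\top L_\beta A_{\alpha_1}\preceq r^2L_\alpha,\qquad A_jS_\alpha A_j^\top\preceq r^2S_\beta.$$

*Proof.* Fix $m\ge1$ with $\|A_u\|\le r^m$ for all $|u|=m$. For $l\ge m$, set
$$L_\alpha=\sum_{k=0}^{m-1}r^{-2k}A_{\alpha_{1:k}}^\top A_{\alpha_{1:k}},\qquad S_\alpha=\sum_{k=0}^{m-1}r^{-2k}A_{\alpha_{l-k+1:l}}A_{\alpha_{l-k+1:l}}^\top.$$
Then $A_{\alpha_1}^\top L_\beta A_{\alpha_1}=r^2(L_\alpha-I+r^{-2m}A_{\alpha_{1:m}}^\top A_{\alpha_{1:m}})\preceq r^2L_\alpha$. The sum defining $S_\alpha$ shifts in the same way. □

For $X,Y\succ0$, the inequalities $A^\top YA\preceq r^2X$ and $AX^{-1}A^\top\preceq r^2Y^{-1}$ are equivalent. Hence a large constant multiple $R_\alpha$ of $S_\alpha^{-1}$ is a uniformly bounded solution of
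$$R_\alpha\succeq0,\qquad R_\alpha\succeq Q+A_j^\top R_\beta A_j. \tag{7}$$
These are the primal constraints. Since $A_\beta A_{\alpha_1}=A_jA_\alpha$, every solution of (7) also yields a feasible point for the dual graph:
$$\widehat P_\alpha=T_\alpha+A_\alpha^\top R_\alpha A_\alpha. \tag{8}$$
Thus (2) is feasible on both graphs. Its sublevel sets are compact by (3), so a minimizer exists.

Let $G_\alpha=\nabla\ell(P_\alpha)$ and $\Gamma=\max_\alpha\|G_\alpha\|$. The feasible set is convex, so $\{P_\alpha\}$ also minimizes the linear objective with coefficients $G_\alpha$. Doubling a feasible point makes it strictly feasible, and the constraints $P_\alpha\succeq0$ are inactive. Semidefinite duality [11, Section 5.9] therefore gives multipliers $X_{\alpha\beta}\succeq0$, one per edge, such that
$$X_\beta:=\sum_{\beta':\,\beta\to\beta'}X_{\beta\beta'}=G_\beta+\sum_{\alpha:\,\alpha\to\beta}A_iX_{\alpha\beta}A_i^\top, \tag{9}$$
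$$(P_\alpha-Q-A_i^\top P_\beta A_i)X_{\alpha\beta}=0. \tag{10}$$
By (9), every family of symmetric matrices $F_\alpha$ satisfies
$$\sum_\alpha\operatorname{tr}(G_\alpha F_\alpha)=\sum_{\alpha\to\beta}\operatorname{tr}\big(X_{\alpha\beta}(F_\alpha-A_i^\top F_\beta A_i)\big). \tag{11}$$
Relations (9)–(11) hold on both graphs.

The next two lemmas come from two choices of $F_\alpha$. The first choice is quadratic in the error, and it isolates a single node. Let $d(\cdot,\cdot)$ denote the directed distance in the graph.

**Lemma 2 (Error at one node).** *Let $\rho<r<1$. For every node $w$,*
$$\operatorname{tr}(E_wG_wE_w)\le C\sum_\alpha r^{2d(w,\alpha)}\|D_\alpha\|^2\operatorname{tr}X_\alpha.$$
*The same holds on the primal graph, with $P_\alpha$ and $Q$ in place of $E_\alpha$ and $D_\alpha$.*

*Proof.* Apply Lemma 1 with some $r_0\in(\rho,r)$. Let $N_\alpha=L_\alpha^{-1}$ on the dual graph and $N_\alpha=S_\alpha$ on the primal graph. In both cases $A_iN_\alpha A_i^\top\preceq r_0^2N_\beta$. The norms $|Z|_\alpha=\operatorname{tr}(Z^\top N_\alpha Z)^{1/2}$ thus satisfy $|A_i^\top Z|_\alpha\le r_0|Z|_\beta$.

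Fix an edge and let $Y=X_{\alpha\beta}^{1/2}$. By (10), $E_\alpha Y=D_\alpha Y+A_i^\top E_\beta A_iY$. The triangle inequality and Young's inequality give
$$|E_\alpha Y|_\alpha^2\le C\|D_\alpha\|^2\operatorname{tr}X_{\alpha\beta}+r^2|E_\beta A_iY|_\beta^2.$$
Multiply by $r^{2d(w,\alpha)}$ and use $d(w,\beta)\le d(w,\alpha)+1$. With $F_\alpha=r^{2d(w,\alpha)}E_\alpha N_\alpha E_\alpha$, we obtain
$$\operatorname{tr}\big(X_{\alpha\beta}(F_\alpha-A_i^\top F_\beta A_i)\big)\le Cr^{2d(w,\alpha)}\|D_\alpha\|^2\operatorname{tr}X_{\alpha\beta}.$$
Sum over the edges and apply (11). All terms on the left of (11) are nonnegative, and we keep the one with $\alpha=w$. □

**Lemma 3 (Size of the multipliers).** *Let $f\ge0$ be a function on the nodes of the dual graph. For $|v|\le l$, let $\bar f(v)$ be its maximum over the nodes that begin with $v$. Then, with $C$ independent of $f$,*
$$\sum_\alpha f(\alpha)\operatorname{tr}X_\alpha\le C\,\Gamma\sum_{t=0}^l\Lambda_t\sum_{|v|=l-t}\bar f(v).$$

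*Proof.* Take a uniformly bounded solution of (7), and set
$$F_\alpha=\sum_{t=0}^{l-1}\bar f(\alpha_{t+1:l})A_{\alpha_{1:t}}^\top QA_{\alpha_{1:t}}+\bar f(\emptyset)A_\alpha^\top R_\alpha A_\alpha.$$
On every edge,
$$A_i^\top F_\beta A_i=\sum_{t=1}^{l}\bar f(\alpha_{t+1:l}j)A_{\alpha_{1:t}}^\top QA_{\alpha_{1:t}}+\bar f(\emptyset)A_\alpha^\top A_j^\top R_\beta A_jA_\alpha.$$
Since $\bar f(vj)\le\bar f(v)$, inequality (7) gives $F_\alpha-A_i^\top F_\beta A_i\succeq f(\alpha)Q$. By (11), $\sum_\alpha f(\alpha)\operatorname{tr}(QX_\alpha)\le\Gamma\sum_\alpha\operatorname{tr}F_\alpha$, which implies the claim. □

## 4 A sharp threshold on dual De Bruijn graphs

### 4.1 Rate of convergence

**Theorem 1.** *Consider a stable system, and let $\tau$ be as in (1). Assume that $\ell$ is the trace, or that $\ell$ is admissible and $\tau<1$. Then $\eta_l\le Cq^l$ for every $q>\tau$. In particular, if $\rho<M^{-1/6}$, then for every admissible penalty $V^l\to J$ exponentially fast, uniformly on bounded sets.*

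*Proof.* Choose $r\in(\rho,1)$ and $\bar\nu>\max\{1,\nu\}$ with $r^2\sqrt{\bar\nu}\le q$. Then $\Lambda_t\le C\bar\nu^t$.

Fix a node $w$. For $0\le k\le l$, let $f_k(\alpha)=r^{2k}\|A_\alpha\|^4$ if $\alpha$ begins with $w_{k+1:l}$, and $f_k(\alpha)=0$ otherwise. Every node is at some distance $k\le l$ from $w$, and it then begins with $w_{k+1:l}$. Lemmas 2 and 3 therefore give
$$\operatorname{tr}(E_wG_wE_w)\le C\,\Gamma\sum_{k,t=0}^l\Lambda_t\sum_{|v|=l-t}\bar f_k(v).$$

Fix $k,t$ and let $p=\max\{k,t\}$. If $\bar f_k(v)\ne0$, the first $l-p$ letters of $v$ are prescribed by $w$. Let $v'$ consist of the remaining $p-t$ letters. Then
$$\bar f_k(v)\le Cr^{2k}\,r^{4t}\,r^{4(l-p)}\|A_{v'}\|^4\le Cr^{4l+2\min\{k,t\}}\|A_{v'}\|^2,$$
where we used $\|A_{v'}\|^2\le Cr^{2(p-t)}$. Sum over $v'$ and use $\Lambda_t\Lambda_{p-t}\le C\bar\nu^p$. This yields
$$\operatorname{tr}(E_wG_wE_w)\le C\,\Gamma r^{4l}\sum_{k,t=0}^lr^{2\min\{k,t\}}\bar\nu^{\max\{k,t\}}\le C\,\Gamma r^{4l}\bar\nu^l\le C\,\Gamma q^{2l}.$$

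For the trace, $G_\alpha=I$ and the estimate follows. In the other case we may assume $q<1$. Since $\|P_\alpha\|\le C(1+\eta_l)$, admissibility gives $\Gamma\le C(1+\eta_l)$ and $G_w\succeq I/(C(1+\eta_l))$. Taking $w$ with $\|E_w\|=\eta_l$, we get $\eta_l\le C(1+\eta_l)q^l$. Hence $\eta_l\le2Cq^l$ for large $l$.

The last assertion follows from (6) and $\tau\le\max\{\rho^2,\sqrt M\rho^3\}$. □

### 4.2 Divergence

Let $M^{-1/2}<\rho<1$, and consider
$$A_1=\rho I,\qquad A_j=\rho\begin{bmatrix}1&b_j\\0&0\end{bmatrix},\quad b_j=\frac1{j-1}\quad(2\le j\le M),\qquad Q=I. \tag{12}$$
A product of length $k\ge1$ equals $\rho^{k-1}A_j$ for some $j\in\langle M\rangle$. Thus the joint spectral radius is $\rho$, and we have $\nu=M\rho^2$ and $\tau=\sqrt M\rho^3$.

**Theorem 2.** *Consider system (12), and let $e_2=(0,1)$. For every admissible penalty and every choice of minimizers,*
$$V^l(e_2)-J(e_2)\ge C^{-1}\min\{\tau^l,\tau^{2l/3}\}.$$
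*For the trace, the right-hand side can be replaced by $C^{-1}\tau^l$. In particular, $V^l(e_2)\not\to J(e_2)$ if $\rho=M^{-1/6}$, and $V^l(e_2)\to\infty$ exponentially fast if $\rho>M^{-1/6}$.*

*Proof.* Let $c=1/(1-\rho^2)$. Every mode maps $e_1=(1,0)$ to $\rho e_1$, so $e_1^\top T_\sigma e_1=c$ for all $\sigma$. The modes $j\ge2$ have range $\mathbb Re_1$. Hence $T_{1^\infty}=cI$ and, for $j\ge2$,
$$T_{1^kj\sigma}=cI+\rho^{2k}\Delta_j,\qquad\Delta_j=c\rho^2\begin{bmatrix}0&b_j\\b_j&b_j^2-1\end{bmatrix}.$$
It follows that $J(x)=c\|x\|^2+2c\rho^2\max\{0,x_1x_2\}$.

Put $B_\alpha=T_{\alpha1^\infty}=T_\alpha+cA_\alpha^\top A_\alpha$ and $\Phi=\sum_\alpha(\ell(P_\alpha)-\ell(B_\alpha))$. Let $w=1^l$, and write
$$Z=P_w-cI=\begin{bmatrix}\zeta&z\\z&y\end{bmatrix}.$$
Then $V^l(e_2)-J(e_2)\ge y$.

**Step 1. A trade-off at the node $w$.** By (4), $Z\succeq0$ and $Z\succeq\rho^{2l}\Delta_2$. Since $\Delta_2$ has zero diagonal, both $|z|$ and $|z-c\rho^{2l+2}|$ are at most $\sqrt{\zeta y}$. Therefore
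$$\zeta y\ge C^{-1}\rho^{4l}. \tag{13}$$

**Step 2. Every node pays for $\zeta$.** By (5) with $m=0$, $P_\alpha-B_\alpha\succeq A_\alpha^\top ZA_\alpha$. Evaluating at $e_1$ gives $\|P_\alpha-B_\alpha\|\ge\rho^{2l}\zeta$. By (3),
$$\Phi\ge C^{-1}M^l\log(1+\rho^{2l}\zeta). \tag{14}$$

**Step 3. A competing solution.** Let $g\ge\rho^{2l}$, $\theta=\rho^{2l}/g$ and $K=1+4c^3$. Let $k(\alpha)$ be the position of the last letter of $\alpha$ different from $1$, with $k(w)=0$. Define
$$\theta_\alpha=\theta\rho^{2k(\alpha)}\le1,\qquad R_\alpha=cI+\operatorname{diag}(\theta_\alpha,K/\theta_\alpha).$$
We check (7).

- If $j=1$, then $\theta_\alpha\le\theta_\beta\le\rho^{-2}\theta_\alpha$, and (7) follows from $c=1+\rho^2c$.
- If $j\ge2$, then $\theta_\beta\le\theta_\alpha$. The diagonal entries of $R_\alpha-I-A_j^\top R_\beta A_j$ are at least $\theta_\alpha/c$ and $(K-1)/\theta_\alpha$. Its off-diagonal entry has modulus at most $2c$. The matrix is therefore positive semidefinite.

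The point $\widehat P$ of (8) is thus feasible, and $\widehat P_\alpha-B_\alpha=A_\alpha^\top\operatorname{diag}(\theta_\alpha,K/\theta_\alpha)A_\alpha$. This matrix has norm $Kg$ for $\alpha=w$. For $\alpha\ne w$, the range of $A_\alpha$ is $\mathbb Re_1$, so the norm is at most $2\rho^{2l}\theta_\alpha\le2$. At most $M^k$ nodes have $k(\alpha)=k$, and $M\rho^2>1$. By optimality and (3), with $C$ independent of $g$,
$$\Phi\le C\Big(g+g^2+\rho^{2l}\theta\sum_{k=1}^l(M\rho^2)^k\Big)\le C\big(g+g^2+\tau^{2l}/g\big). \tag{15}$$
For the trace, the term $g^2$ is absent.

**Step 4. Conclusion.** Take $g=\tau^l$ for the trace, and $g=\min\{\tau^l,\tau^{2l/3}\}$ in general. In both cases $g\ge\rho^{2l}$, and (15) gives $\Phi\le C\tau^{2l}/g=CM^l\rho^{6l}/g$. By (14), $\log(1+\rho^{2l}\zeta)\le C\rho^{6l}/g$, which tends to zero. Hence $\zeta\le C\rho^{4l}/g$, and (13) gives $y\ge g/C$. □

**Remark 2.** Divergence does not require singular modes. Take $Q=I$, the trace penalty, and cascades
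$$A_j=\begin{bmatrix}\rho&a_j\\0&d_j\end{bmatrix},\qquad 0<|d_j|<\rho.$$
Repeat the proof with $T_{1^\infty}$ in place of $cI$ and with $\Delta_j=T_{j1^\infty}-T_{1^\infty}$, whose $(1,1)$ entry is again zero. Assume that $(\Delta_2)_{12}\ne0$.

Steps 1 and 2 give $\zeta(y+C\rho^{2l})\ge C^{-1}(\rho d_1)^{2l}$ and $\Phi\ge(M\rho^2)^l\zeta$. For a large constant $K$ and any $\theta\in(0,1]$, the constant family $R_\alpha=T_{1^\infty}+\operatorname{diag}(\theta,K/\theta)$ solves (7). It gives $\Phi\le C\theta(M\rho^2)^l+C(\sum_jd_j^2)^l/\theta$. Balancing the two terms, we obtain
$$y+C\rho^{2l}\ge C^{-1}\Big(M\rho^6d_1^4\Big/\sum_jd_j^2\Big)^{l/2}.$$
When $M\rho^8>1$, the bound therefore diverges on a nonempty open set of parameters $(a_j,d_j)$. ◁

**Remark 3.** A different objective removes the problem. Minimize $\eta$ subject to the constraints of (2) and $P_\alpha\preceq T_\alpha+\eta I$ for all $\alpha$. By (8), or by the construction in [1, Theorem 2], the optimal value is at most $Cr^{2l}$ for every $r>\rho$. By (6), the resulting bound converges for every stable system. ◁

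## 5 Convergence for generic systems

The systems of Section 4.2 have a common invariant line. A system is *irreducible* if its modes have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. We consider two stronger conditions.

- **(G1)** The system is irreducible, and some product $A_u$ has a simple eigenvalue whose modulus exceeds that of all its other eigenvalues.
- **(G2)** The maps $P\mapsto A_i^\top PA_i$ have no common nontrivial invariant subspace of symmetric matrices.

Condition (G2) implies irreducibility: if $W$ is a nontrivial invariant subspace, then so is $\{P:PW=0\}$.

**Theorem 3.** *Consider a stable system and an admissible penalty.*

*(a) If the system is irreducible, then $\|P_\alpha\|\le C$ for all nodes.*

*(b) If (G1) or (G2) holds, then $\eta_l\le Cq^l$ for some $q<1$. Hence $V^l\to J$ exponentially fast, uniformly on bounded sets.*

*(c) Condition (G2) holds for all tuples $(A_1,\dots,A_M)$ outside a proper algebraic subset.*

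Let $\phi(u)$ be the product of the two largest singular values of $A_u$. This is the norm of $\wedge^2A_u$, so $\phi(uv)\le\phi(u)\phi(v)$. The proof of Theorem 3 relies on the next lemma, which is established in Appendix A. Its second part says that long products are close to rank one on average. It is a version of the purification results of [9, 10].

**Lemma 4.** *For an irreducible system, $\nu>0$ and*
$$C^{-1}\nu^kI\preceq\sum_{|u|=k}A_uA_u^\top\preceq C\nu^kI\qquad(k\ge0). \tag{16}$$
*Under (G1) or (G2), there is also $\gamma\in(0,1)$ with $\sum_{|u|=k}\phi(u)\le C(\gamma\nu)^k$ for all $k\ge0$.*

*Proof of Theorem 3.* **Part (a).** Compare the minimizer with (8), using a uniformly bounded solution of (7). By (3) and (16),
$$\sum_\alpha\big(\ell(P_\alpha)-\ell(T_\alpha)\big)\le C_1\nu^l.$$
Fix $b>0$, and suppose that $P_w\succeq bzz^\top$ for some node $w$ and unit vector $z$. By (5) with $m=0$, $\|E_\alpha\|\ge b\|A_\alpha^\top z\|^2$ for every $\alpha$. For large $l$ we have $b\|A_\alpha\|^2\le1$. Then (3) and (16) show that the sum above is at least $b\nu^l/C_2$, with $C_2$ independent of $b$. This is impossible for $b=2C_1C_2$, which proves (a). In particular, $C^{-1}I\preceq G_\alpha\preceq CI$.

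**Part (b).** For $X\succeq0$, define
$$h_\alpha(X)=\sup_\sigma\operatorname{tr}(A_\alpha^\top T_\sigma A_\alpha X),\qquad\delta_\alpha=\operatorname{tr}(G_\alpha E_\alpha)-h_\alpha(G_\alpha).$$
By (4), the *defects* $\delta_\alpha$ are nonnegative.

*Claim: there is $q_0<1$ such that $\sum_\alpha\delta_\alpha\le C(q_0\nu)^l$.*

We use three inequalities. First, restricting the supremum to words that begin with $j$ gives, on every edge,
$$\operatorname{tr}(D_\alpha X_{\alpha\beta})+h_\beta(A_iX_{\alpha\beta}A_i^\top)\le h_\alpha(X_{\alpha\beta}).$$
Second, $h_\beta$ is subadditive, so (9) gives
$$h_\beta(X_\beta)\le h_\beta(G_\beta)+\sum_{\alpha:\,\alpha\to\beta}h_\beta(A_iX_{\alpha\beta}A_i^\top).$$
Third, replace $A_\alpha$ by a best rank-one approximation $xy^\top$. This changes $h_\alpha(X)$ by at most $C\phi(\alpha)\operatorname{tr}X$ and turns it into $J(x)\,y^\top Xy$, which is linear in $X$. Hence
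$$\sum_{\beta:\,\alpha\to\beta}h_\alpha(X_{\alpha\beta})\le h_\alpha(X_\alpha)+C\phi(\alpha)\operatorname{tr}X_\alpha.$$
Sum the first inequality over all edges and the other two over all nodes. After cancellation,
$$\sum_\alpha\operatorname{tr}(D_\alpha X_\alpha)\le\sum_\alpha h_\alpha(G_\alpha)+C\sum_\alpha\phi(\alpha)\operatorname{tr}X_\alpha.$$
By (10) and by (11) with $F_\alpha=E_\alpha$, the left-hand side equals $\sum_\alpha\operatorname{tr}(G_\alpha E_\alpha)$.

Fix $r\in(\rho,1)$ and apply Lemma 3 to $f=\phi$. For $|v|=l-t$ we have $\bar f(v)\le Cr^{2t}\phi(v)$. With Lemma 4, this gives
$$\sum_\alpha\delta_\alpha\le C\sum_{t=0}^l\nu^tr^{2t}(\gamma\nu)^{l-t}\le C(q_0\nu)^l$$
for any $q_0\in(\max\{r^2,\gamma\},1)$. The claim is proved.

We now show that a large error at one node would force defects at many nodes. Fix a node $w$ and $m\le l$, and consider the nodes $\alpha=uw_{1:m}$ with $|u|=l-m$. They satisfy $h_\alpha(G_\alpha)\le Cr^{2m}\|A_u\|^2$. By (5), (16) and the claim,
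$$C^{-1}\nu^{l-m}\|E_w\|\le\sum_{|u|=l-m}\operatorname{tr}(G_{uw_{1:m}}E_{uw_{1:m}})\le Cr^{2m}\nu^{l-m}+C(q_0\nu)^l.$$
Thus $\eta_l\le C(r^{2m}+q_0^l\nu^m)$, with $C$ independent of $m$. Choose $\varepsilon\in(0,1)$ with $q_0\nu^\varepsilon<1$, and take $m=\lfloor\varepsilon l\rfloor$. Both terms then decay exponentially.

**Part (c).** Let $N=n(n+1)/2$, and use the basis $e_pe_s^\top+e_se_p^\top$ ($p\le s$) of the symmetric matrices. Let $A_1$ be diagonal with distinct prime entries, and let $A_2$ be the all-ones matrix. In this basis, $P\mapsto A_1^\top PA_1$ is diagonal with distinct eigenvalues, and $P\mapsto A_2^\top PA_2$ has no zero entry.

These two maps generate the algebra of all $N\times N$ matrices. So there are $N^2$ words $u$ for which the maps $P\mapsto A_u^\top PA_u$ are linearly independent. The corresponding determinant is a nonzero polynomial in the entries of the modes, and (G2) holds wherever it does not vanish. □

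**Example 1.** The stable system in [1, Example 2] has modes
$$A_1=\frac1{1.75}\begin{bmatrix}1.3&0\\1&0.3\end{bmatrix},\qquad A_2=\frac1{1.75}\begin{bmatrix}-0.3&1\\0&-1.3\end{bmatrix}.$$
The eigenvectors of $A_1$ are $(1,1)$ and $(0,1)$, and those of $A_2$ are $(1,0)$ and $(1,-1)$. The eigenvalues of $A_1$ have different moduli, so (G1) holds. By Theorem 3 and Remark 1, the upper and lower bounds computed for this system in [1] both converge exponentially to $J$. ◁

## 6 Primal De Bruijn graphs

On the primal graph, every $x^\top P_\alpha x$ is an upper bound on $J(x)$, and one uses $U^l(x)=\min_\alpha x^\top P_\alpha x$ [1, Theorem 1]. Here strong contraction does not ensure convergence.

**Proposition 1.** *Assume that $M\rho^2<1$, and let $\ell$ be the trace or $\log\det$. Let $\{P_\alpha\}$ minimize (2) on the primal graph. If $J$ is not differentiable at $x$, then $\liminf_{l\to\infty}U^l(x)>J(x)$.*

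*Proof.* For both penalties, $\Gamma\le C$. Choose $\rho<r_0<r$ with $Mr^2<1$, and take $S_\alpha$ from Lemma 1 with rate $r_0$. Fix a node $w$, and let $F_\alpha=r^{2d(\alpha,w)}S_\alpha^{-1}$. Since $d(\alpha,w)\le d(\beta,w)+1$, every edge satisfies
$$F_\alpha-A_j^\top F_\beta A_j\succeq(1-r_0^2/r^2)F_\alpha.$$
Each node has $M$ incoming and $M$ outgoing edges. Hence (11) gives $\operatorname{tr}X_w\le C\sum_k(Mr^2)^k\le C$ for every $w$. Lemma 2 then gives $\operatorname{tr}(P_wG_wP_w)\le C$. The left-hand side is $\operatorname{tr}P_w^2$ or $\operatorname{tr}P_w$, so the matrices $P_w$ are uniformly bounded.

Suppose that $U^l(x)\to J(x)$ along a subsequence. By compactness, some quadratic form dominates $J$ and equals it at $x$. A convex function that is touched from above by a smooth function is differentiable at the contact point. This contradicts the choice of $x$. □

The proposition applies, for instance, to the matrices (12) with any $0<\rho<M^{-1/2}$ and $x=e_1$. For the same matrices, the dual bounds converge by Theorem 1. See [12] for more on the non-differentiability of $J$.

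## 7 Conclusion

An accurate feasible solution of the path-complete LMIs does not guarantee an accurate minimizer. For admissible additive objectives on dual De Bruijn graphs, convergence holds for all stable systems with $M$ modes and joint spectral radius $\rho$ exactly when $\rho<M^{-1/6}$. Beyond this threshold the bound can blow up on reducible systems, but it still converges exponentially on generic ones. Minimizing the largest excess over the finite-horizon costs restores convergence for every stable system.

Three cases are not settled here. For irreducible systems with $\tau\ge1$ that satisfy neither (G1) nor (G2), we have proved only boundedness. We have not treated primal graphs with $M\rho^2\ge1$. We have also not treated controller synthesis, where the gains are optimized together with the bound.

## A Proof of Lemma 4

**Step 1. Perron eigenvectors.** The map $P\mapsto\sum_iA_i^\top PA_i$ preserves the positive semidefinite cone. By the Krein–Rutman theorem, there is a nonzero $H\succeq0$ with $\sum_iA_i^\top HA_i=\nu H$. The kernel of $H$ is invariant under every mode, so $H\succ0$ by irreducibility. The modes are not all zero, so $\nu>0$.

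The transposed system is also irreducible and has the same $\nu$. It yields $H'\succ0$ with $\sum_{|u|=k}A_uH'A_u^\top=\nu^kH'$, which proves (16).

**Step 2. No plane is preserved conformally.** Assume (G1) or (G2). We show that, for every two-dimensional subspace $F$, some form $A_u^\top HA_u$ is not a multiple of $H$ on $F$.

Under (G2), these forms span a nonzero invariant subspace, hence all symmetric matrices, and the assertion follows.

Under (G1), suitably scaled powers of some product converge to a rank-one matrix $\Pi$. By irreducibility, $\Pi A_uF\ne\{0\}$ for some word $u$. The form $(\Pi A_u)^\top H\,\Pi A_u$ then has rank one on $F$. It cannot be a limit of multiples of $H$ on $F$, and the assertion follows again.

**Step 3. Decay of areas.** Measure lengths and areas with the inner product $H$. Let $a(u,F)$ be the factor by which $A_u$ multiplies areas in $F$, and put
$$\psi_k(F)=\nu^{-k}\sum_{|u|=k}a(u,F).$$
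For an orthonormal basis $x,y$ of $F$, we have $a(u,F)\le\frac12(\|A_ux\|_H^2+\|A_uy\|_H^2)$. Equality holds only if $A_u^\top HA_u$ is a multiple of $H$ on $F$. Summing over $u$ gives $\psi_k\le1$. By Step 2, every $F$ satisfies $\psi_k(F)<1$ for some $k$.

Area factors are multiplicative, so $\psi_{k+k'}(F)\le\psi_k(F)\max\psi_{k'}$. The open sets $\{\psi_k<1\}$ therefore increase with $k$, and they cover the compact Grassmannian of planes. Hence $\max\psi_k<1$ for some $k$. Submultiplicativity then gives $\max\psi_k\le C\gamma^k$ for all $k$, with $\gamma<1$.

Finally, $\phi(u)=\|\wedge^2A_u\|$ is at most a constant times the sum of $a(u,F)$ over the coordinate planes $F$. Summing over $|u|=k$ completes the proof. □
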